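\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\one{\mathbf 1}
\newcommand\Ex{\mathcal E}
\newcommand\PS{\mathcal P_\Sigma}
\newcommand\PT{\mathcal P_{T}}
\newcommand\be{\bar\eta}
\newcommand\ve{\varepsilon}

\begin{document}

\title{\bf Fast learning rates when the regression function is smooth only after an unknown monotone transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Audibert and Tsybakov proved that, under the margin and strong density assumptions, a $\beta$-H\"older regression function $\eta$ can be classified with excess risk of order $n^{-\beta(1+\alpha)/(2\beta+d)}$. We assume only that $H(\eta-1/2)$ is $\beta$-H\"older for an unknown monotone Lipschitz function $H$ that is nondegenerate at the origin. Then $\eta$ need not even be continuous. We construct a classifier that satisfies their bound on their class for every $\alpha$, and keeps the same rate on the larger class, with no logarithmic loss, when $\alpha\beta<d$. When $\alpha\beta>d$, its rate on the larger class is $(\log n/n)^{(1+\alpha)/(2+\alpha)}$. For $d\ge2$ and $0<\alpha\le d$, lower bounds show that the threshold $\alpha\beta=d$ is exact, and that this logarithm is unavoidable for a classifier that retains the original bound.
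\end{abstract}

\noindent{\bf Short title.} Fast Rates under Transformed Smoothness

\section{Introduction}

We observe $n$ independent copies of a pair $(X,Y)\in\R^d\times\{0,1\}$ with law $P$. Write $P_X$ for the law of $X$, and put $\eta(x)=P(Y=1|X=x)$ and $\be=\eta-1/2$. The error $R(f)=P(Y\ne f(X))$ of a decision rule is smallest for $f^*=\one_{\{\be\ge0\}}$. The excess risk of a classifier $\hat f$ is
$$
\Ex(\hat f)=\E R(\hat f)-R(f^*)=2\,\E\int|\be|\,\one_{\{\hat f\ne f^*\}}\,dP_X .
$$
Fast rates for this quantity rest on the following condition, which goes back to Mammen and Tsybakov (1999).

\medskip
{\bf Assumption (MA).} {\it For some $C_0>0$ and $\alpha\ge0$, and all $t>0$,
$$P_X(0<|\be|\le t)\le C_0t^\alpha .$$}

Let $\PS$ be the class of laws that satisfy (MA) and the strong density assumption, and for which $\eta$ belongs to the H\"older class $\Sigma(\beta,L)$. The definitions are recalled in Section 2. The main theorem of Audibert and Tsybakov (2007), their Theorem 3.3, states that a locally polynomial plug-in classifier $\hat f^{LP}$ satisfies
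\begin{equation}\label{AT}
\sup_{P\in\PS}\Ex(\hat f^{LP})\le Cn^{-\frac{\beta(1+\alpha)}{2\beta+d}}
\end{equation}
for every $\alpha\ge0$. Their Theorem 3.5 gives a matching minimax lower bound for $0<\alpha\beta\le d$.

Smoothness of $\eta$ is a fragile hypothesis. A monotone distortion of $\be$ that fixes zero leaves the Bayes rule unchanged, but it can destroy all smoothness. Such a distortion occurs, for instance, when labels are recorded incorrectly more often for ambiguous objects than for clear ones. We therefore study the following {\it transformed smoothness assumption}, in which $0<\kappa\le1$ is fixed.

\medskip
{\bf Assumption (TS).} {\it There are $g\in\Sigma(\beta,L)$ and a nondecreasing function $H:\R\to\R$ such that $H(\be)=g$ holds $P_X$-almost everywhere, and
\begin{equation}\label{H}
H(0)=0,\qquad |H(y)-H(y')|\le|y-y'|,\qquad |H(y)|\ge\kappa|y|
\end{equation}
for all $y,y'$.}
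\medskip

Both $g$ and $H$ are unknown. The choice $H(y)=y$ gives back the H\"older assumption. More generally, (TS) holds if $\be=F(g)$, where $F(v)-v$ is any nondecreasing function and $|F(v)|\le|v|/\kappa$: take for $H$ the generalized inverse of $F$. For $\kappa<1$, such an $F$ can jump on a dense set.

Let $\PT\supset\PS$ be the class obtained by replacing the H\"older assumption by (TS). We show that the bound (\ref{AT}) extends to $\PT$ when $\alpha\beta<d$. Apart from its endpoint, this is the whole range of the lower bound of Audibert and Tsybakov. We also show that the extension fails for $d/\beta<\alpha\le d$ and $d\ge2$. There the best rate on $\PT$ is $n^{-(1+\alpha)/(2+\alpha)}$ up to a logarithm, however close to $1$ the constant $\kappa<1$ is. In this sense the fast rates with $\alpha\beta<d$ are stable under monotone distortion, while the rates faster than $n^{-1}$ are not.

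Much of the work following (\ref{AT}) relaxes the condition on $P_X$ or treats adaptation, and keeps the smoothness of $\eta$ [Kohler and Krzy\.zak (2007), Lecu\'e (2007), Gadat, Klein and Marteau (2016)]. The closest results that we know concern transfer learning and label noise. Cai and Wei (2021) and Reeve, Cannings and Samworth (2021) allow the training regression function to be a rough distortion of a H\"older function, with $\beta\le1$. In that range local averaging needs only the sign and the order of magnitude of $\be$, so the new content of our upper bound is the case $\beta>1$. Noise that increases towards the decision boundary is studied by Menon, van Rooyen and Natarajan (2018). Cannings, Fan and Samworth (2020) obtain nearest neighbor rates under differentiability conditions on the noise.

Assumption (TS) is also related to composite regression models [Juditsky, Lepski and Tsybakov (2009), Schmidt-Hieber (2020)]. Zhang, Shi and Zhou (2025) study classification in such models without the strong density assumption. Neither of the two standard methods gives our result. The entropy bound in Theorem 4.2 of Audibert and Tsybakov (2007) gives at best the exponent $\beta(1+\alpha)/((2+\alpha)\beta+d)$. Pointwise estimation of $\eta$ gives at best the exponent $(1+\alpha)/(2+d)$, whatever the value of $\beta$ (Remark \ref{rem:point}).

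Our classifier estimates neither $\eta$ nor $H$. Suppose that the Taylor polynomial of $g$ is known on one small cube. A proposed polynomial on another cube can then be tested by pairing observations at which the two polynomials take nearly equal values, because the transformation nearly cancels from the differences of the labels. Removing an unknown function by pairwise comparisons is a classical idea in semiparametric estimation [Han (1987), Ahn and Powell (1993)]. Our main observation is that a bounded number of reference cubes suffices for each order of magnitude of $g$. The reference polynomials can therefore be guessed. This gives a short list of plug-in rules, from which we select by empirical risk. Since (MA) permits $P_X(\eta=1/2)>0$, the selection is carried out locally, on cubes where such ties are absent.

\section{Notation and definitions}

The letters $c,C$ denote positive constants that depend only on the parameters of the class and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$. Lebesgue measure is denoted by $\lambda$, and closed Euclidean balls by $\mathcal B(x,r)$.

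Let $\beta,L>0$, and let $\ell$ be the largest integer strictly smaller than $\beta$. The class $\Sigma(\beta,L)$ consists of the $\ell$ times continuously differentiable functions $g$ on $\R^d$ whose Taylor polynomials $g_x$ of degree $\ell$ satisfy $|g(x')-g_x(x')|\le L|x'-x|^\beta$ for all $x,x'$.

\begin{defn}
Fix positive constants $c_0,r_0,\mu_{\min},\mu_{\max}$ and a compact set $\mathcal C$. The {\bf strong density assumption} holds if $P_X$ is supported on a compact set $A\subset\mathcal C$, has a density with values in $[\mu_{\min},\mu_{\max}]$ on $A$, and
$$\lambda(A\cap\mathcal B(x,r))\ge c_0\lambda(\mathcal B(x,r)),\qquad x\in A,\ 0<r\le r_0 .$$
\end{defn}

\begin{defn}
The class $\PT$ consists of all laws that satisfy (MA), (TS) and the strong density assumption.
\end{defn}

Under (TS), almost everywhere, $g$ and $\be$ have the same sign and
\begin{equation}\label{comp}
\kappa|\be|\le|g|\le|\be| .
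\end{equation}
Splitting the integral according to the dyadic size of $|\be|/t$ and using (MA), we get
\begin{equation}\label{peel}
\int|\be|\exp(-cg^2/t^2)\,dP_X\le Ct^{1+\alpha},\qquad t>0 .
\end{equation}

All polynomials in Sections 2, 3 and 5 have degree at most $\ell+1$. We put $\|p\|=\max_{[-1,1]^d}|p|$. The Remez inequality of Brudnyi and Ganzburg (1973) gives, for $p\ne0$,
\begin{equation}\label{remez}
\lambda\{u\in[-1,1]^d:|p(u)|\le t\|p\|\}\le Ct^{1/(\ell+1)},\qquad t>0 .
\end{equation}

For a half-open dyadic cube $Q$ of side $s$, let $Q^*$ be the closed concentric cube of side $3s$. Let $u_Q$ be the translation and dilation that maps $Q^*$ onto $[-1,1]^d$. When a polynomial $p$ is attached to $Q$, we write $p(x)$ for $p(u_Q(x))$. On $Q^*$, the function $g$ is within $L_1s^\beta$ of its Taylor polynomial at any point of $Q^*$, where $L_1=L(3\sqrt d)^\beta$.

Let $s_0$ be the largest power of two not exceeding $1\wedge r_0$. If $Q$ meets $A$ and $s\le s_0$, then
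\begin{equation}\label{mass}
c_1s^d\le P_X(Q^*)\le Cs^d,\qquad \int_{Q^*}p^2\,dP_X\ge cs^d\|p\|^2,
\end{equation}
where $c_1=c_0\mu_{\min}\lambda(\mathcal B(0,1))$. The last inequality follows from (\ref{remez}), since the law of $u_Q(X)$ given $X\in Q^*$ has a density bounded by $C$.

\section{Fast rates under transformed smoothness}

We describe the classifier for a sample of size $2n$ with $n$ large. This convention affects only the constants. Steps 1 and 2 use the first $n$ observations, and Step 3 uses the others. The positive constants $a_1,\theta,\gamma,a_2,a_3$ are fixed in Sections 5 and 6, in this order. All arbitrary choices are made according to fixed orderings.

Put $\ve=n^{-\beta/(2\beta+d)}$, and let $h$ be the largest power of two not exceeding $n^{-1/(2\beta+d)}$. Thus $h^\beta\asymp\ve$ and $nh^d\asymp\ve^{-2}$. Define
$$
J=\Big\lfloor\frac1d\Big(\frac{\beta}{2\beta+d}-\frac1{2+\alpha}\Big)_+\log_2n\Big\rfloor,\qquad
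N=\big\lfloor c_1n(2^{-J}h)^d/2\big\rfloor,\qquad \delta=N^{-1/2}.
$$
If $\alpha\beta\le d$, then $J=0$ and $\delta\asymp\ve$. If $\alpha\beta>d$, then
\begin{equation}\label{delta}
J\asymp\log n,\qquad c\ve\le\delta\le Cn^{-\frac1{2+\alpha}-c}.
\end{equation}

\medskip
{\bf Step 1: localization.} For a dyadic cube $S$ of side $s\in[h,s_0]$, let
$$
\hat M_S=\sup_{\|r\|\le1}\frac1{ns^d}\sum_{i\le n:\,X_i\in S^*}(Y_i-1/2)\,r(X_i),
$$
where $r$ runs over polynomials attached to $S$. We say that $S$ {\it passes} if $\hat M_S\ge a_1s^\beta$. Let $S(x)$ be the largest passing cube that contains $x$, if there is one.

\medskip
{\bf Step 2: a list of plug-in rules.} Fix a dyadic cube $S$ of side $s\in[h,s_0]$, passing or not. Put $Z_i=(Y_i-1/2)/\delta$. A {\it cell} is a dyadic cube with side in $[2^{-J}h,h]$. A cell $Q$ is {\it full} if $Q^*$ contains at least $N$ of the points $X_1,\dots,X_n$. In that case $I(Q)$ denotes the first $N$ of their indices.

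For $\|p\|\ge1$, let $T(p)$ be the smallest power of two that is at least $\|p\|$. Call $p$ {\it steep} if it has integer coefficients, $\|p\|\ge1$, and $\min_{[-1,1]^d}|p|\le\|p\|/2$. A {\it chart} is a pair $(Q,p)$ consisting of a full cell and a steep polynomial attached to it.

A chart assigns {\it addresses} to some of the indices in $I(Q)$. For $b\in\mathbb Z$ and $1\le k\le N/T(p)$, the address $(b,k)$ goes to the $k$th index $i\in I(Q)$ with $b\le p(X_i)<b+1$, if there is such an index. Two charts $(Q,p)$ and $(Q',p')$ are {\it linked} if $T(p)=T(p')$ and at least $\theta N$ addresses are used by both. Each common address gives a {\it matched pair} $(i,j)\in I(Q)\times I(Q')$.

A {\it key} is an ordered, possibly empty, list of at most $k_S$ charts $(Q',p')$ with $Q'\subset S$ and $\|p'\|\le a_2(s/h)^\beta$. Here $k_S$, and the number $w_S$ needed in Step 3, are given by
$$
(k_S,w_S)=\begin{cases}\big(a_2\log_2(2s/h),\ a_3\log_2^2(2s/h)\big)&\text{if }\alpha\beta\le d,\\
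\big(a_2,\ a_3\log n\big)&\text{if }\alpha\beta>d.\end{cases}
$$

Fix a key. If a chart $(Q,p)$ is linked to a member of the key, match it with the first such member and set
$$
\Delta(Q,p)=\sup_{\|r\|\le1}\frac1N\sum_{(i,j)\ \rm matched}(Z_i-Z_j)\,r(X_i),
$$
with $r$ attached to $Q$. Such a chart is {\it accepted} if
$$
\Delta(Q,p)\le\begin{cases}\gamma\|p\|/8&\text{if }\alpha\beta\le d,\\ \log n&\text{if }\alpha\beta>d.\end{cases}
$$
For $x\in S$, take the accepted chart $(Q,p)$ with $x\in Q$ that has the smallest $\Delta(Q,p)$, and put $\hat G(x)=p(x)$. If there is none, let $\hat G(x)$ be the average $\bar Z_Q=N^{-1}\sum_{i\in I(Q)}Z_i$ for the smallest cell $Q\ni x$, or zero if that cell is not full. The rule of the key is $\one_{\{\hat G\ge0\}}$.

Let $\mathcal L_S$ consist of the rules of all keys, together with the rule $f_0=\hat f^{LP}$ computed from the first $n$ observations. The number of charts allowed in a key is at most $(2^{J+1}s/h)^C$. Hence, for $a_3$ large enough,
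\begin{equation}\label{size}
4\,({\rm card}\,\mathcal L_S)^2\le e^{w_S/2}.
\end{equation}

\medskip
{\bf Step 3: selection.} Put $v=w_S/n$ and
$$
R_n(f)=\frac1n\sum_{i>n}\one_{\{X_i\in S,\,f(X_i)\ne Y_i\}},\qquad
D_n(f,f')=\frac1n\sum_{i>n}\one_{\{X_i\in S,\,f(X_i)\ne f'(X_i)\}} .
$$
Let $\bar f$ minimize $R_n$ over $\mathcal L_S$. Set $\hat f_S=\bar f$ if
$$R_n(f_0)-R_n(\bar f)>2\sqrt{D_n(f_0,\bar f)v}+4v,$$
and $\hat f_S=f_0$ otherwise. The final classifier is $\hat f^T(x)=\hat f_{S(x)}(x)$, with $\hat f^T(x)=f_0(x)$ when $S(x)$ is undefined.

\begin{thm}\label{th:up}
Let $d\ge1$, $\beta>0$, $\alpha\ge0$ and $0<\kappa\le1$. For all $n\ge2$,
\begin{equation}\label{upT}
\sup_{P\in\PT}\Ex(\hat f^T)\le C\begin{cases}
n^{-\frac{\beta(1+\alpha)}{2\beta+d}}&\text{if }\alpha\beta<d,\\[2pt]
(\log^3n/n)^{\frac{1+\alpha}{2+\alpha}}&\text{if }\alpha\beta=d,\\[2pt]
(\log n/n)^{\frac{1+\alpha}{2+\alpha}}&\text{if }\alpha\beta>d.
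\end{cases}
\end{equation}
In all three cases the same classifier also satisfies
\begin{equation}\label{upS}
\sup_{P\in\PS}\Ex(\hat f^T)\le Cn^{-\frac{\beta(1+\alpha)}{2\beta+d}} .
\end{equation}
\end{thm}

\begin{proof} See Section \ref{sec:up}. \end{proof}

The classifier uses the parameters of the class, but neither $H$ nor $P_X$. We make no claim of computational efficiency. The theorem has the following consequence for noisy labels, in which the noise level need not be known or continuous.

\begin{cor}
Let $\alpha\beta<d$ and $P\in\PS$. Suppose that each training label $Y_i$ is flipped independently with probability $\rho(|\be(X_i)|)$, where $\rho:\R_+\to[0,(1-\kappa)/2]$ is nonincreasing. There is a classifier, not depending on $\rho$, whose excess risk under $P$ is at most $Cn^{-\beta(1+\alpha)/(2\beta+d)}$, uniformly in $P$ and $\rho$.
\end{cor}

\begin{proof}
The centered regression function of the noisy law is $F(g)$, where $g=\kappa\be$ and $F(v)=v(1-2\rho(|v|/\kappa))/\kappa$. The function $F(v)-v$ is nondecreasing, and $|v|\le|F(v)|\le|v|/\kappa$. So the noisy law belongs to $\PT$ with $C_0$ replaced by $C_0\kappa^{-\alpha}$. It has the same Bayes rule as $P$, and the excess risk under $P$ is at most $\kappa^{-1}$ times the excess risk under the noisy law. Now apply (\ref{upT}).
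\end{proof}

\section{Optimality of the rates and of the assumption}

Since $\PS\subset\PT$, the lower bound of Audibert and Tsybakov shows that the first line of (\ref{upT}) is the minimax rate for $0<\alpha\beta<d$. We turn to the other cases. In the two results below we assume that $[0,1]^d\subset\mathcal C$ and $r_0\le1$, that $c_0,\mu_{\min}$ are small enough, and that $C_0,\mu_{\max}$ are large enough, depending on $d,\alpha,\beta,L,\kappa$.

\begin{thm}\label{th:low}
Let $\kappa<1$, and suppose that $1\le k\alpha\le d$ for some integer $k\ge1$. (For $d\ge2$ this holds for all $0<\alpha\le d$.) Then the following statements hold for all large $n$.
\begin{enumerate}
\item[(i)] Every classifier $\hat f$ satisfies $\sup_{P\in\PT}\Ex(\hat f)\ge cn^{-\frac{1+\alpha}{2+\alpha}}$.
\item[(ii)] If $\alpha\beta>d$, every sequence of classifiers $\hat f$ with the property (\ref{upS}) satisfies
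$$\sup_{P\in\PT}\Ex(\hat f)\ge c\,(\log n/n)^{\frac{1+\alpha}{2+\alpha}} .$$
\end{enumerate}
\end{thm}

\begin{proof} See Section \ref{sec:low}. \end{proof}

The rate in (i) is slower than the rate in (\ref{AT}) exactly when $\alpha\beta>d$. By (ii), the third line of (\ref{upT}) cannot be improved while (\ref{upS}) is kept. Two logarithmic gaps remain. We have not determined whether a logarithm is needed at $\alpha\beta=d$, or whether it is needed for $\alpha\beta>d$ if (\ref{upS}) is given up.

\begin{rem}\label{rem:point}
The construction in Section \ref{sec:low}, with $k=1$ and margin exponent $d$, gives two laws that belong to $\PT$ for every $\alpha\le d$. They cannot be tested consistently against each other, although their regression functions differ by $cn^{-1/(2+d)}$ on a set of positive measure. Hence no estimator satisfies
$$\Prob(|\hat\eta(x)-\eta(x)|\ge t)\le C\exp(-cb_nt^2)$$
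uniformly on $\PT$, for all $t$ and almost all $x$, with $b_n\gg n^{2/(2+d)}$. The proof of (\ref{AT}) uses this inequality with $b_n=n^{2\beta/(2\beta+d)}$. For $\beta>1$ and $\alpha\beta<d$, the inequality thus fails on $\PT$ while the classification rate survives.
\end{rem}

The next result shows that the Lipschitz condition in (\ref{H}) cannot be weakened to a bound at the origin.

\begin{prop}\label{pr:lip}
Let $\alpha=1$, $1<\beta<d$ and $\kappa\le1/4$. If the Lipschitz condition in (\ref{H}) is replaced by $|H(y)|\le|y|$, then the minimax excess risk over the resulting class is at least $cn^{-2\beta/(3\beta+d-1)}$ for large $n$.
\end{prop}

\begin{proof} See Section \ref{sec:lip}. \end{proof}

This rate is polynomially slower than (\ref{AT}). It is the rate associated with a $\beta$-smooth decision boundary alone [Mammen and Tsybakov (1999)].

\section{Localization, matching and selection lemmas}

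Fix $P\in\PT$, together with $g$ and $H$ as in (TS). Put $m_S=\sup_{S^*}|g|$. Call a dyadic cube $S$ of side $s\in[h,s_0]$ {\it good} if it meets $A$ and
$$2L_1s^\beta\le m_S\le a_0s^\beta .$$
This is a deterministic property, modeled on the Calder\'on--Zygmund stopping rule.

\begin{lem}\label{lem:loc}
The constants $a_0,a_1$ can be chosen so that the following statements hold.
\begin{enumerate}
\item[(i)] If $S$ is good, then $P_X(S^*\cap\{\be=0\})=0$. There are at most $Cs^{\alpha\beta-d}$ good cubes of side $s$.
\item[(ii)] Each point belongs to at most $C$ good cubes.
\item[(iii)] For $x\in A$, the probability that $S(x)$ is undefined or not good is at most $C\exp(-cg(x)^2/\ve^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Suppose that $S^*\cap\{g=0\}$ has positive Lebesgue measure, and let $x$ be a density point of this set. On the set we have $|g_x(x')|\le L|x'-x|^\beta$. If $g_x\ne0$, its lowest homogeneous part at $x$ has degree less than $\beta$, and this inequality fails on an open cone near $x$. So $g_x=0$, and $m_S\le L_1s^\beta$, which is impossible for a good cube.

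By (\ref{comp}), we therefore have $0<|\be|\le a_0s^\beta/\kappa$ almost everywhere on $S^*$. The cubes $S^*$ of a given side have bounded overlap, so (\ref{mass}) and (MA) give the bound on their number.

(ii) Let $S\subset S'$ be good, with sides $s\le s'$, and let $x\in S$. The polynomial $g_x$ has degree at most $\ell$ and is bounded by $(a_0+L_1)s^\beta$ on $S^*$. It is therefore bounded by $Cs^\beta(s'/s)^\ell$ on $S'^*$, and
$$2L_1s'^\beta\le m_{S'}\le L_1s'^\beta+Cs^\beta(s'/s)^\ell .$$
Since $\ell<\beta$, we get $s'/s\le C$.

(iii) For any dyadic cube $S$ of side $s\le s_0$ that meets $A$, let $M_S=\sup_{\|r\|\le1}s^{-d}\int_{S^*}\be r\,dP_X$. We claim that
\begin{equation}\label{MS}
cm_S-Cs^\beta\le M_S\le C_1(m_S\wedge1),\qquad\text{and hence}\qquad m_S\le C .
\end{equation}
The upper bound follows from (\ref{comp}). For the lower bound, let $p$ be a Taylor polynomial of $g$ at a point of $S$, regarded as attached to $S$. Almost everywhere on $S^*$,
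$$\be p\ge g^2-\kappa^{-1}L_1s^\beta|g|\ge p^2/4-Cs^{2\beta}.$$
If $\|p\|\ge s^\beta$, take $r=p/\|p\|$ and use (\ref{mass}). Otherwise $m_S\le Cs^\beta$, and the bound is trivial.

For $s\ge h$ and $t\le C$, Bernstein's inequality applied to each monomial gives
\begin{equation}\label{dev}
\Prob(|\hat M_S-M_S|\ge t)\le C\exp(-cns^dt^2)\le C\exp(-ct^2/\ve^2).
\end{equation}
Take $a_1=2C_1L_1+1$. By (\ref{MS}), we can take $a_0$ so large that $m_S>a_0s^\beta$ has two consequences: $s<s_0$, and $M_{S'}\ge a_1(2s)^\beta+cm_S$ both for $S'=S$ and for the parent $S'$ of $S$.

We may assume that $|g(x)|>a_0h^\beta$, since otherwise (iii) is trivial. If $S(x)$ is undefined or not good, then one of three things happens:
\begin{itemize}
\item a cube $S\ni x$ with $m_S<2L_1s^\beta$ passes;
\item a cube $S\ni x$ has $m_S>a_0s^\beta$ and its parent does not pass;
\item the cube of side $h$ containing $x$ does not pass.
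\end{itemize}
Recall that $|g(x)|\le m_S$ when $x\in S$. In each case, some cube $S'\ni x$ of side $s'\in[h,s_0]$ therefore satisfies $|\hat M_{S'}-M_{S'}|\ge c(|g(x)|+s'^\beta)$. Summing (\ref{dev}) over dyadic $s'\ge h$ proves (iii).
\end{proof}

Put $G=g/\delta$. For each cell $Q$ that meets $A$, take the Taylor polynomial of $G$ at the center of $Q$, express it in the coordinates $u_Q$, and round its coefficients to integers. Call the result $q_Q$. Since $h^\beta\le C\delta$, there is a constant integer $B\ge1$ such that
\begin{equation}\label{approx}
|G-q_Q|\le B\ \text{ on }Q^*,\qquad \|q_Q\|\le C\sqrt N .
\end{equation}
The second bound uses (\ref{MS}). A chart of the form $(Q,q_Q)$ is called {\it true}.

\begin{lem}\label{lem:design}
There are constants $k_0\ge1$ and $\theta,\gamma\in(0,1]$, and an event $\Omega$ determined by $X_1,\dots,X_n$ with $\Prob(\Omega^c)\le C\exp(-n^c)$, on which the following statements hold.
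\begin{enumerate}
\item[(i)] Every cell that meets $A$ is full.
\item[(ii)] Every family of true charts with a common value of $T$ has a subfamily of at most $k_0$ charts such that each member of the family is linked to a member of the subfamily.
\item[(iii)] If a cell $Q$ meets $A$, and $I\subset I(Q)$ has at least $\theta N$ elements, then $N^{-1}\sum_{i\in I}r(X_i)^2\ge4\gamma\|r\|^2$ for every polynomial $r$ attached to $Q$.
\end{enumerate}
\end{lem}

\begin{proof}
At most $n^C$ cells meet $A$, and $N\ge n^c$. So it suffices to bound the probability of failure in one cell by $C\exp(-c\sqrt N)$. The number of observations in $Q^*$ has mean at least $2N$, and Chernoff's inequality gives (i). For the other parts, extend the sample to an infinite sequence. After applying $u_Q$, its first $N$ points in $Q^*$ are independent, with a common density bounded by $C$.

(ii) Suppose that $q=q_Q$ is steep, and put $T=T(q)$. The oscillation of $q$ is at least $\|q\|/2$, so some partial derivative has $\|\partial_lq\|\ge cT$. By (\ref{remez}), for a small constant $c'$ the set $E=\{|\partial_lq|\ge c'T\}$ has probability at least $3/4$. On each line in direction $l$, the polynomial $q$ has at most $\ell+1$ intervals of monotonicity. By Fubini's theorem, each set $E_b=E\cap\{b\le q<b+1\}$ therefore has probability at most $C/T$.

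We have $N/T\ge c\sqrt N$ by (\ref{approx}). Chernoff's inequality shows that, with the required probability, $E$ contains at least $N/2$ of the points and each $E_b$ contains at most $CN/T$ of them. For each $b$ there are at least $N/(2T)$ available addresses. Thus every true chart uses at least $c_2N$ addresses, for a constant $c_2\in(0,1]$.

For a given $T$ there are at most $(2T+1)N/T\le3N$ addresses in all. Put $k_0=\lceil4/c_2\rceil$ and $\theta=k_0^{-2}$. If $k_0$ true charts with this $T$ were pairwise unlinked, they would together use at least
$$k_0c_2N-k_0^2\theta N/2>3N$$
addresses, which is impossible. A maximal pairwise unlinked subfamily therefore has the stated properties. Each of its members is linked to itself, because $\theta\le c_2$.

(iii) By (\ref{remez}), there is a constant $t\in(0,1)$ such that all sets $\{|r|\le t\|r\|\}$ with $r\ne0$ have probability at most $\theta/4$. These sets form a Vapnik--Chervonenkis class. With probability at least $1-Ce^{-cN}$, each of them contains at most $\theta N/2$ of the points. This gives (iii) with $\gamma=\theta t^2/8$.
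\end{proof}

The next lemma shows that the unknown transformation cancels from matched differences, up to a bounded error on average. Write $\Prob_X$ for probability conditional on $X_1,\dots,X_n$. Put $z_i=\be(X_i)/\delta$ and $\bar z_Q=N^{-1}\sum_{i\in I(Q)}z_i$.

\begin{lem}\label{lem:match}
On $\Omega$, fix a key that consists of true charts and is determined by $X_1,\dots,X_n$. For every cell $Q$ that meets $A$ there is a random variable $V_Q\ge B$, with $\Prob_X(V_Q>t)\le Ce^{-ct^2}$ for all $t>0$, such that:
\begin{enumerate}
\item[(i)] $\Delta(Q,p)\ge\gamma\|p-q_Q\|-V_Q$ for every chart $(Q,p)$ linked to the key;
\item[(ii)] $\Delta(Q,q_Q)\le V_Q$ if $(Q,q_Q)$ is a chart linked to the key;
\item[(iii)] $|\bar Z_Q-\bar z_Q|\le V_Q$.
\end{enumerate}
\end{lem}

\begin{proof}
By (\ref{H}), the function $H$ maps $\R$ continuously onto $\R$. Define $F(t)=\min\{y:H(\delta y)=\delta t\}$. Then $F$ is increasing and $|F(t)|\le|t|/\kappa$. Since $H$ is monotone and $1$-Lipschitz, almost surely
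\begin{equation}\label{mono}
\frac{z_i-F(t)}{G(X_i)-t}\ge1\qquad\text{for all $i$ and all }t\ne G(X_i).
\end{equation}

Let $(Q,p)$ be linked to the key, and put $T=T(p)$, $q=q_Q$ and $B'=3B+2$. Let $\omega_b$ be the length of the interval $K_b=[F(b-B'),F(b+B')]$. For a matched pair, let $b$ denote the first coordinate of its address. At most $N/T$ pairs share a value of $b$, so by telescoping
\begin{equation}\label{tele}
\frac1N\sum_{(i,j)}\omega_b\le\frac1T\sum_{|b|\le T}\omega_b
\le\frac{2B'}T\big(F(T+B')-F(-T-B')\big)\le C_2 .
\end{equation}
No continuity of $F$ is needed here.

Consider a matched pair $(i,j)$, and put $e_i=(q-p)(X_i)$. The chart containing $j$ is true, so (\ref{approx}) and (\ref{mono}) give $z_j\in K_b$. If $|e_i|\le2B$, then also $z_i\in K_b$, and $|z_i-z_j|\le\omega_b$. If $|e_i|>2B$, then $G(X_i)-p(X_i)$ has the sign of $e_i$ and modulus at least $|e_i|/2$. By (\ref{mono}), the same is true of $z_i-F(p(X_i))$. Moreover, $F(p(X_i))\in K_b$. In both cases,
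$$(z_i-z_j)e_i\ge e_i^2/2-(\omega_b+B)|e_i| .$$

Let $\Delta_0(p)$ be defined like $\Delta(Q,p)$, with $z$ in place of $Z$. For $p\ne q$, take $r=(q-p)/\|q-p\|$, and use (\ref{tele}) and Lemma \ref{lem:design}(iii). For $p=q$, all the $e_i$ vanish, and (\ref{tele}) applies directly. We obtain
$$\Delta_0(p)\ge2\gamma\|p-q\|-C_2-B,\qquad \Delta_0(q)\le C_2 ,$$
the latter whenever $\Delta_0(q)$ is defined.

It remains to control $\xi(p)=|\Delta(Q,p)-\Delta_0(p)|$ and $\xi_0=|\bar Z_Q-\bar z_Q|$. The matching does not depend on the labels, and each $Z_i$ ranges over an interval of length $\sqrt N$. Apply Hoeffding's inequality for each monomial $r$, separately to the sum over $i$ and the sum over $j$. This gives $\Prob_X(\xi(p)>t)\le Ce^{-ct^2}$, and the same bound holds for $\xi_0$. Put
$$W=\xi_0\vee\max_p\big(\xi(p)-\gamma\|p-q\|\big).$$
The differences $p-q$ have integer coefficients, so
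$$\Prob_X(W>t)\le Ce^{-ct^2}\Big(1+\sum_pe^{-c\gamma^2\|p-q\|^2}\Big)\le Ce^{-ct^2}.$$
The lemma follows with $V_Q=W+C_2+B$.
\end{proof}

\begin{lem}\label{lem:key}
Let $a_2$ be large enough. On $\Omega$, every good cube $S$ has a key, determined by $P$ and $X_1,\dots,X_n$, whose rule $f$ satisfies, for $P_X$-almost all $x\in S$,
$$
\Prob_X(f(x)\ne f^*(x))\le\begin{cases}
C\exp(-cg(x)^2/\ve^2)&\text{if }\alpha\beta\le d,\\
\one_{\{|g(x)|\le C\delta\log n\}}+Ce^{-c\log^2n}&\text{if }\alpha\beta>d.
\end{cases}
$$
\end{lem}

\begin{proof}
If $S$ is good and a cell $Q\subset S$ meets $A$, then $\|q_Q\|\le m_S/\delta+B\le C(s/h)^\beta$. So all true charts in $S$ are allowed in a key.

{\it The case $\alpha\beta\le d$.} The true charts in $S$ have at most $C\log_2(2s/h)$ values of $T$. Apply Lemma \ref{lem:design}(ii) for each value. For large $a_2$ this gives a key, made of true charts, to which every true chart in $S$ is linked.

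Let $x\in A\cap S$, let $Q$ be the unique cell containing $x$, and write $q=q_Q$ and $V=V_Q$. Since $\delta\asymp\ve$, it suffices to prove that $f(x)=f^*(x)$ whenever $|G(x)|\ge10V/\gamma$. Under this condition, $q(x)$ has the sign of $G(x)$, and $\|q\|\ge|q(x)|\ge9V/\gamma$.

Suppose that $q$ is steep. Then $\Delta(Q,q)\le V\le\gamma\|q\|/8$, so $(Q,q)$ is accepted. The chosen polynomial $p$ thus has $\Delta(Q,p)\le V$. By Lemma \ref{lem:match}(i), $\|p-q\|\le2V/\gamma<|q(x)|$, and $p(x)$ has the correct sign.

Suppose that $q$ is not steep. Then $q$ has constant sign and $|q|>\|q\|/2$ on $Q^*$. Any accepted $p$ satisfies
$$\gamma\|p-q\|\le V+\gamma(\|q\|+\|p-q\|)/8 .$$
Hence $\|p-q\|<\|q\|/2$, and $p(x)$ has the correct sign. If no chart is accepted, the rule uses $\bar Z_Q$. By (\ref{comp}) and (\ref{approx}), every $z_i$ with $i\in I(Q)$ has the sign of $q$ and modulus at least $\|q\|/2-B>V$. So $\bar Z_Q$ has the correct sign, by Lemma \ref{lem:match}(iii).

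{\it The case $\alpha\beta>d$.} Here the freedom in the size of the cell lets us use only boundedly many values of $T$. Call an integer {\it special} if its remainder modulo $\lfloor J/2\rfloor$ is less than $j_0$, a constant integer chosen below. By (\ref{delta}) and (\ref{approx}), the true charts have at most $C$ special values of $\log_2T$. Lemma \ref{lem:design}(ii) gives a key, made of at most $a_2$ true charts, to which every true chart in $S$ with a special value is linked.

Let $Q_0\supset\dots\supset Q_J$ be the cells containing $x\in A\cap S$, and put $q_j=q_{Q_j}$. With conditional probability at least $1-Ce^{-c\log^2n}$, all the $V_{Q_j}$ are at most $\log n$. Assume this, and assume that $|G(x)|\ge10\gamma^{-1}\log n$. Then $|q_j(x)|\ge9\gamma^{-1}\log n$ for all $j$.

Every accepted chart $(Q_j,p)$ has $\|p-q_j\|\le2\gamma^{-1}\log n$, so it gives the correct sign at $x$. If $q_J$ is not steep, then $\bar Z_{Q_J}$ has the correct sign, as in the first case. It remains to show that some chart is accepted when $q_J$ is steep.

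By (\ref{approx}), $q_i$ and $q_j$ differ by at most $2B$ as functions on $Q_j^*$, for $i<j$. Equivalence of norms on polynomials gives $\|q_j\|\le C(\|q_{j+1}\|+2B)$. It also bounds the oscillation of $q_0$ on $Q_J^*$ by $C2^{-J}\|q_0\|$. Since $q_J$ is steep,
$$\|q_J\|/2\le C2^{-J}\|q_0\|+4B .$$
All the norms $\|q_j\|$ exceed $\log n$. So, for a suitable constant $j_0$, the integers $t_j=\log_2T(q_j)$ satisfy
$$t_j-t_{j+1}\le j_0,\qquad t_0-t_J\ge J-j_0 .$$
For large $n$, the interval $[t_J+2,t_0]$ contains $j_0$ consecutive special integers. The sequence $(t_j)$ cannot jump down over all of them. Hence some $t_j$ is special and $\|q_j\|\ge2\|q_J\|$. For this $j$,
$$\min_{Q_j^*}|q_j|\le\|q_J\|/2+2B\le\|q_j\|/2 .$$
Thus $(Q_j,q_j)$ is a true chart linked to the key. It is accepted by Lemma \ref{lem:match}(ii).
\end{proof}

The last lemma is a local form of the usual analysis of empirical risk minimization under a margin condition [Tsybakov (2004), Massart and N\'ed\'elec (2006)]. Put $d_S(f)=2\int_S|\be|\one_{\{f\ne f^*\}}dP_X$.

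\begin{lem}\label{lem:sel}
Given the first $n$ observations, with probability at least $1-e^{-w_S/2}$ we have $d_S(\hat f_S)\le d_S(f_0)$ and, for all $0<t\le1$,
$$
d_S(\hat f_S)\le C\Big(\min_{f\in\mathcal L_S}d_S(f)+t\,P_X(S\cap\{|\be|\le t\})+\frac{w_S}{nt}\Big).
$$
\end{lem}

\begin{proof}
For $f,f'\in\mathcal L_S$, write $D=P_X(S\cap\{f\ne f'\})$ and $D_n=D_n(f,f')$. By Bernstein's inequality and (\ref{size}), with the stated probability both
$$|R_n(f)-R_n(f')-d_S(f)+d_S(f')|\qquad\text{and}\qquad|D_n-D|$$
are at most $\sqrt{2Dv}+v$, for all pairs. Then $D\le2D_n+4v$ and $D_n\le3D/2+2v$. In particular, $\sqrt{2Dv}+v\le2\sqrt{D_nv}+4v$. So Step 3 replaces $f_0$ only by a rule with smaller $d_S$, which proves the first assertion.

Let $\pi=P_X(S\cap\{|\be|\le t\})$. We have $D\le\pi+(d_S(f)+d_S(f'))/(2t)$. If $R_n(f)-R_n(f')\le2\sqrt{D_nv}+4v$, then
$$d_S(f)-d_S(f')\le C(\sqrt{Dv}+v)\le tD+Cv/t,$$
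and hence $d_S(f)\le3d_S(f')+2t\pi+Cv/t$. Apply this with $f=\bar f$ and with $f'$ a minimizer of $d_S$ over $\mathcal L_S$. If $\hat f_S=f_0$, apply it once more with $f=f_0$ and $f'=\bar f$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:up}}\label{sec:up}

All sums over $S$ below run over the good cubes. By Lemma \ref{lem:loc}(iii) and (\ref{peel}),
\begin{equation}\label{dec}
\Ex(\hat f^T)\le C\ve^{1+\alpha}+\sum_S\E\,d_S(\hat f_S).
\end{equation}
On a good cube of side $s$, every rule has $d_S\le Cs^{\beta+d}$. Take $a_3$ so large that, in addition to (\ref{size}), we have $e^{-w_S/2}\le(h/s)^{\beta(1+\alpha)+1}$. By Lemma \ref{lem:loc}(i), the exceptional events of Lemma \ref{lem:sel} contribute to (\ref{dec}) at most
$$C\sum_{s\ge h\ \rm dyadic}s^{\alpha\beta-d}s^{\beta+d}(h/s)^{\beta(1+\alpha)+1}\le C\ve^{1+\alpha}.$$
The first assertion of Lemma \ref{lem:sel} and Lemma \ref{lem:loc}(ii) now give $\Ex(\hat f^T)\le C\ve^{1+\alpha}+C\Ex(\hat f^{LP})$. Together with (\ref{AT}), this proves (\ref{upS}).

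For (\ref{upT}) we use the second assertion of Lemma \ref{lem:sel} and sum its three terms. By Lemmas \ref{lem:loc}(ii), \ref{lem:design} and \ref{lem:key}, together with (\ref{peel}), (\ref{delta}) and (MA),
$$
\sum_S\E\min_{f\in\mathcal L_S}d_S(f)\le\begin{cases}C\ve^{1+\alpha}&\text{if }\alpha\beta\le d,\\ Cn^{-\frac{1+\alpha}{2+\alpha}}&\text{if }\alpha\beta>d.\end{cases}
$$
The good cubes have bounded overlap, and $\be\ne0$ almost everywhere on them. So (MA) gives
$$\sum_St\,P_X(S\cap\{|\be|\le t\})\le Ct^{1+\alpha}.$$
Finally, there are at most $Cs^{\alpha\beta-d}$ good cubes of each dyadic side $s\in[h,s_0]$. Hence $\sum_Sw_S\le C\Lambda$, where
$$
\Lambda=\begin{cases}h^{\alpha\beta-d}&\text{if }\alpha\beta<d,\\ \log^3n&\text{if }\alpha\beta=d,\\ \log n&\text{if }\alpha\beta>d.\end{cases}
$$
With $t=(\Lambda/n)^{1/(2+\alpha)}$ we obtain
$$\Ex(\hat f^T)\le C\ve^{1+\alpha}+C(\Lambda/n)^{\frac{1+\alpha}{2+\alpha}} .$$
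If $\alpha\beta<d$, then $\Lambda/n\asymp\ve^{2+\alpha}$. Otherwise $\ve^{2+\alpha}\le1/n$. This proves (\ref{upT}). \qed

\subsection{Proof of Theorem \ref{th:low}}\label{sec:low}

We construct two laws that differ only where $|\be|$ is smallest. Fix an integer $K\ge4$ with $3/K\le1-\kappa$, and an integer $m\ge1$. Put $\sigma_j=K^{-j}/2$ and $n_j=\lceil K^{j(d-k\alpha)}\rceil$. Since $k\alpha\ge1$, we have $n_j\le K^{d-1}n_{j-1}$. We can therefore choose sets
$$[0,1/2]^{d-1}=E_0\supset E_1\supset\dots\supset E_m$$
such that $E_j$ is a union of $n_j$ closed grid cubes of side $\sigma_j$. Let
$$A_j=[\sigma_j,2\sigma_j]\times E_j,\qquad A=A_0\cup\dots\cup A_m,$$
where the factor $E_j$ is absent if $d=1$. Let $P_X$ be uniform on $A$. Its density lies in $[1,2^d]$, and $P_X(A_j)\asymp\sigma_j^{k\alpha}$ because $k\alpha\le d$.

Let $x\in A_j$. For every $i\le j$, the ball $\mathcal B(x,2\sqrt d\,\sigma_i)$ contains a cube of side $\sigma_i$ lying in $A_i$. The point $x$ itself lies in a cube of side $\sigma_j$ contained in $A$. Hence $\lambda(A\cap\mathcal B(x,r))\ge cr^d$ for all $r\le1$, uniformly in $m$. So the strong density assumption holds.

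Let $g_0(x)=bx_1^k\chi(x)$, where $\chi$ is smooth, compactly supported and equal to one on $[0,1]^d$. Choose $b>0$ so small that $g_0\in\Sigma(\beta,L)$ and $|g_0|\le1/4$. Put $\tau=b(3\sigma_m)^k$, and define $P_0,P_1$ by
$$\be_0=g_0,\qquad\be_1=g_0-\tau\one_{A_m}.$$
On $A_m$ we have $\be_0\ge3^{-k}\tau$ and $-\tau\le\be_1\le-\tau/3$. Both functions have modulus at least $c\sigma_j^k$ on $A_j$. Summing a geometric series shows that both laws satisfy (MA). In particular, $P_0\in\PS$.

On $A\setminus A_m$ we have $g_0\ge K\tau/3\ge\tau/(1-\kappa)$. Define $H(y)=y$ for $y\le0$, and $H(y)=\max(\kappa y,y-\tau)$ for $y\ge0$. This function is increasing and satisfies (\ref{H}), and $H(\be_1)=g_0-\tau$ on $A$. Hence $P_1\in\PT$.

Given a classifier, let $\varphi$ be the fraction of $A_m$ to which it assigns the label $0$. Since $P_X(A_m)\asymp\tau^\alpha$, its excess risks under the two laws satisfy
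$$\Ex_0\ge c\tau^{1+\alpha}\E_0\varphi,\qquad\Ex_1\ge c\tau^{1+\alpha}(1-\E_1\varphi).$$
The $\chi^2$ divergence of $P_1$ from $P_0$ is at most $C_3\tau^{2+\alpha}$. As in the constrained risk inequality of Brown and Low (1996), the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
(\E_1\varphi)^2\le\exp(C_3n\tau^{2+\alpha})\,\E_0\varphi .
\end{equation}
By the choice of $m$, we can bring $\tau$ within a factor $K^k$ of any small positive number.

For (i), take $n\tau^{2+\alpha}\asymp1$. By (\ref{cs}), either $\E_1\varphi\le1/2$ or $\E_0\varphi\ge c$. So one of the two risks is at least $c\tau^{1+\alpha}$.

For (ii), put $\zeta=\frac{\beta(1+\alpha)}{2\beta+d}-\frac{1+\alpha}{2+\alpha}>0$. Choose $m$ so that
$$c\log n\le C_3n\tau^{2+\alpha}\le(\zeta/2)\log n .$$
Property (\ref{upS}), applied to $P_0$, gives $\E_0\varphi=O(n^{-\zeta})$. By (\ref{cs}), $\E_1\varphi\to0$. Thus $\Ex_1\ge c\tau^{1+\alpha}$ for large $n$, as required. \qed

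\subsection{Proof of Proposition \ref{pr:lip}}\label{sec:lip}

Put $\sigma_j=8^{-j}/2$, $b=1/16$ and $\tau=3b\sigma_m$. Partition $[0,1/2]^{d-1}$ into cubes of side $r\asymp\tau^{1/\beta}$. For the $i$th cube, let $\phi_i$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in that cube and equal to one on the concentric cube of side $r/2$. Let $E_m$ be the union of these smaller closed cubes, and let $E_j=[0,1/2]^{d-1}$ for $j<m$. Define $A_j$, $A$ and $P_X$ as in Section \ref{sec:low}. Since $\beta>1$, we have $r/2\ge\sigma_m$ for large $m$, and the strong density assumption holds as before.

For a binary vector $\omega$, put
$$g_\omega(x)=bx_1-\tau\sum_i\omega_i\phi_i(x_2,\dots,x_d).$$
If the constant in $r\asymp\tau^{1/\beta}$ is large enough, then $g_\omega\in\Sigma(\beta,L)$. For $j<m$, the values of $g_\omega$ on $A_j$ lie in $I_j=[5b\sigma_j/8,2b\sigma_j]$. These intervals are disjoint and lie above $2b\sigma_m$.

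Define $F(y)=y$ for $y\le2b\sigma_m$, and $F(y)=2b\sigma_j+y/n$ on $I_j$ for $j<m$. Interpolate linearly in the gaps, and continue with slope one beyond $I_0$. Then $F$ is an increasing bijection and $|y|\le|F(y)|\le4|y|$. The laws defined by $\be_\omega=F(g_\omega)$ satisfy the weakened assumption with $H=F^{-1}$. They satisfy (MA) with $\alpha=1$, because $|\be_\omega|\asymp\sigma_j$ on $A_j$ and $P_X(A_j)\asymp\sigma_j$.

Changing $\omega_i$ reverses the Bayes label on the $i$th piece of $A_m$. This piece has mass of order $\tau r^{d-1}$, and $|\be_\omega|\ge\tau/3$ on it. On the other layers, $\be_\omega$ changes by at most $\tau/n$. The Kullback divergence between the two laws of the sample is therefore at most $C(n\tau^3r^{d-1}+1)$. It is bounded if $\tau\asymp n^{-\beta/(3\beta+d-1)}$.

By Assouad's lemma [Tsybakov (2009), Theorem 2.12], bounded divergences between neighbors imply that any estimator of $\omega$ has, for some $\omega$, an expected proportion of wrong coordinates of at least $c$. Estimate each $\omega_i$ from the majority label that the classifier assigns to the $i$th piece. Each wrong coordinate costs at least $c\tau^2r^{d-1}$ in excess risk, and there are $(2r)^{-(d-1)}$ coordinates. The excess risk is thus at least $c\tau^2$ for some $\omega$. \qed

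\end{document}
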